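# Asymptotic Normality of Multi-Linear Sufficient Reductions at the Consistency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapla and Bura proved that the maximum likelihood estimator in their generalized multi-linear model is asymptotically normal when the dimensions of the tensor-valued predictor are fixed. We remove this restriction for multi-linear normal predictors. Every linear functional of the estimated mode-wise reductions satisfies a Berry–Esseen bound in which the sample size, the dimensions and the signal enter through a single number $\varepsilon$. The bound needs no sparsity, no eigenvalue condition on the covariance and no bias correction, and the sample size may stay bounded. For reductions of bounded dimension, $\varepsilon\to0$ is also necessary for any estimator to be uniformly consistent. The full parameter is asymptotically normal under the same condition after a shift of center, which in general cannot be omitted.

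## 1 Introduction

Predictors recorded over several indices at once, such as time, location and frequency, form a tensor whose entries usually far outnumber the subjects. *Sufficient dimension reduction* (SDR) replaces such a predictor by a small tensor that carries the same information on the response. Standard errors for this reduction require a distribution theory that remains valid when the predictor is large.

Li et al. (2010) and Ding and Cook (2015) developed moment-based SDR for matrices and tensors. Kapla and Bura (2025) introduced the likelihood-based *generalized multi-linear model* (GMLM). Their main result, Theorem 5, gives consistency and asymptotic normality of the maximum likelihood estimator (MLE) as $n\to\infty$ with all dimensions fixed.

In growing dimension, Pan et al. (2019) and Chen et al. (2024) obtain error rates for sparse and low-rank tensor discriminant analysis. Xia et al. (2022), Agterberg and Zhang (2024) and Ma and Xia (2024) prove normal approximations for low-rank tensors under noise with independent entries. For the tensor normal model with known mean, Franks et al. (2026) bound the error of the covariance MLE when $np\gtrsim p_1^3$, where $p$ is the number of entries and $p_1$ the largest mode dimension. He and Cheng (2026) reach the optimal condition $np\gtrsim p_1^2$. Neither of these two results is a limit law. Both use geodesic convexity, which does not carry over to the joint likelihood with an unknown multi-linear mean.

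We consider the multi-linear normal GMLM with unrestricted factors. Our contributions are (i) a Berry–Esseen bound for the MLE of the reduction, with constants free of all dimensions, (ii) a lower bound showing that its condition is the threshold for consistent estimation, (iii) a normal approximation for the full parameter, with a bound on its bias, and (iv) a chi-squared test for the relevance of slices of the predictor. The main new tool is a global lower bound for the non-convex negative log-likelihood (Lemmas 5 and 6). Our treatment of pure noise follows He and Cheng (2026). The idea of concentrating a Lipschitz remainder and identifying its center by symmetry comes from Koltchinskii and Lounici (2016) and Koltchinskii and Xia (2016).

As an illustration, take a $p_1\times p_2$ matrix predictor, $p_1\ge p_2$, and two classes of comparable size at Mahalanobis distance $\Delta$. Our condition is
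$$
\varepsilon^2\asymp \frac{p_1}{n\Delta^2}+\frac{p_1}{np_2}\to0 ,
$$
which permits $p_1p_2\gg n$, as in the EEG data analyzed by Kapla and Bura. For a $p_1\times p_1\times p_1$ predictor the second term becomes $1/(np_1)$. Two observations then suffice if $p_1\to\infty$ and $\Delta^2/p_1\to\infty$.

Section 2 fixes notation and Section 3 formulates the problem. Section 4 rewrites the likelihood, Section 5 states the results, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Notation

The predictor has dimension $p_1\times\dots\times p_r$, with $p_1=\max_kp_k$. The reduction has dimension $q_1\times\dots\times q_r$, with $q_k\le p_k$. For sample size $n\ge2$, let
$$
p=\prod_kp_k,\quad q=\prod_kq_k,\quad d=\max_kp_kq_k,\quad m=n-1,\quad N=mp,\quad N_k=N/p_k .
$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\bigotimes\alpha_k=\alpha_r\otimes\dots\otimes\alpha_1$. A $p\times m$ matrix $Z$ is also viewed as a tensor of order $r+1$, with $k$-mode unfolding $Z_{(k)}\in\mathbb R^{p_k\times N_k}$.

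The $p\times p$ matrix $H_k^{[k]}$ acts as $H_k$ on mode $k$ and as the identity on the other modes. Let $\mathfrak g$ be the space of sums $\sum_kH_k^{[k]}$, with inner product $\langle H,H'\rangle_*=m\langle H,H'\rangle$ and norm $|H|$. Its symmetric elements form a subspace $\mathfrak p$. The matrices $e^H$, $H\in\mathfrak p$, are exactly the Kronecker products of positive definite factors.

Every $H\in\mathfrak g$ decomposes orthogonally as $hI+\sum_k(H_k^\circ)^{[k]}$ with traceless $H_k^\circ$. Hence
$$
|H|^2=Nh^2+\sum_kN_k\|H_k^\circ\|^2,\qquad \|H\|_{\rm op}\le\sqrt{(r+1)/N_1}\,|H| .\tag{1}
$$
For $Z\in\mathbb R^{p\times m}$, define $\rho(Z)\in\mathfrak p$ by $\langle J,\rho(Z)\rangle_*=\langle JZ,Z\rangle$ for all $J\in\mathfrak p$.

## 3 Problem Formulation

We condition on the responses. Let $\mathcal F_i\in\mathbb R^{q_1\times\dots\times q_r}$ be the known function of the $i$th response, centered so that $\sum_i\mathcal F_i=0$, and let $f_i=\operatorname{vec}\mathcal F_i$. The vectorized predictors satisfy
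$$
x_i=\mu+Af_i+e_i,\qquad e_i\overset{\rm iid}\sim\mathcal N(0,\Omega^{-1}),\qquad A=\bigotimes\alpha_k,\quad\Omega=\bigotimes\Omega_k ,
$$
with $\alpha_k\in\mathbb R^{p_k\times q_k}$ and $\Omega_k$ positive definite. The GMLM parameter is $\theta_0=(\bar\eta,B,\Omega)=(\Omega\mu,\Omega A,\Omega)$. Thus $B=\bigotimes\beta_k$ with $\beta_k=\Omega_k\alpha_k$, and $B^T(x-\mu)$ is a sufficient reduction (Kapla and Bura 2025, Theorem 1). The targets of SDR are the spans of the $\beta_k$.

**Condition 1.** Each $\alpha_k$ has full column rank, and $G=\sum_if_if_i^T$ is positive definite with condition number at most $\kappa$.

This condition is assumed throughout. The constants $c,C>0$ depend only on $r$ and $\kappa$. Put
$$
\Gamma_k=\alpha_k^T\Omega_k\alpha_k,\qquad K_k=\sum_i(\mathcal F_i)_{(k)}\Big(\bigotimes_{j\ne k}\Gamma_j\Big)(\mathcal F_i)_{(k)}^T,\qquad\lambda^2=\min_k\lambda_{\min}(K_k\Gamma_k).
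$$
The signal strength $\lambda$ does not depend on how the Kronecker factors are scaled. Our results are stated in terms of
$$
\varepsilon=\sqrt d\,\Big(\frac1\lambda+\frac1{\sqrt{N_1}}\Big).\tag{2}
$$

## 4 Maximum Likelihood Estimation

Let $\hat\theta$ be the global maximizer of the likelihood multiplied by $m/n$. This is the usual degrees-of-freedom correction, and it does not change the estimated spans.

The likelihood is equivariant under invertible linear maps of each mode. In this section, in Section 5.3 and in the proofs, we may therefore take the true $\Omega_k$ to be identity matrices.

Multiply $(x_1,\dots,x_n)$ and $(f_1,\dots,f_n)$ on the right by an $n\times m$ matrix whose columns are orthonormal and sum to zero. This gives $M+Z$ and $F$, where $M=AF$, $FF^T=G$, and $Z$ is a standard normal $p\times m$ matrix independent of $\bar x$. The mean $M$ lies in the closed cone
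$$
\mathcal M=\Big\{\big(\textstyle\bigotimes a_k\big)F:a_k\in\mathbb R^{p_k\times q_k}\Big\}.
$$
Consider a candidate with intercept $\mu'$, mean $M+D\in\mathcal M$ and precision $\Omega'=(n/m)e^H$. Up to a constant, minus twice its log-likelihood is
$$
n\|\Omega'^{1/2}(\bar x-\mu')\|^2+\frac nm\mathcal L(H,D),\qquad\mathcal L(H,D)=\|e^{H/2}(Z-D)\|^2-m\operatorname{tr}H .\tag{3}
$$
If $(\hat H,\hat D)$ minimizes $\mathcal L$, then $\hat\theta=(\hat\Omega\bar x,\hat B,\hat\Omega)$ with $\hat\Omega=e^{\hat H}$ and $\hat BF=e^{\hat H}(M+\hat D)$.

## 5 Statistical Properties

### 5.1 Asymptotics

To compare the spans of $\hat\beta_k$ and $\beta_k$, we use
$$
\check\beta_k=\hat\beta_k(\alpha_k^T\hat\beta_k)^{-1}\Gamma_k .
$$
This is the unique basis of the estimated span with $\alpha_k^T\check\beta_k=\alpha_k^T\beta_k$. Its limiting row and column covariances will be
$$
\Omega_k^\perp=\Omega_k-\beta_k\Gamma_k^{-1}\beta_k^T,\qquad\Psi_k=K_k^{-1}+\Gamma_k/N_k .
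$$

For the full parameter, consider linear functionals $\ell(\theta')=\langle a,\bar\eta'\rangle+\langle L,B'\rangle+\langle J,\Omega'\rangle$. Let $\sigma_\ell$ be the maximum of $\ell(\dot\theta)$ over tangent vectors to the model at $\theta_0$ with
$$
n\|\Omega^{1/2}\dot\mu\|^2+\|\Omega^{1/2}\dot AG^{1/2}\|^2+\tfrac m2\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|^2\le1 .\tag{4}
$$
The form in (4) is the Fisher information, with $m$ replacing $n$ in the last term, and $\sigma_\ell^2$ is the corresponding Cramér–Rao variance. It vanishes when $\ell$ annihilates the tangent space, so we measure remainders in the norm
$$
[\ell]=\frac{(1+\|\Omega^{1/2}\mu\|)\|\Omega^{1/2}a\|+\|\Omega^{1/2}J\Omega^{1/2}\|}{\sqrt n}+\Big(1+\frac{\|\Omega^{1/2}AG^{1/2}\|}{\sqrt{N_1}}\Big)\|\Omega^{1/2}LG^{-1/2}\| .
$$

**Theorem 1 (Asymptotic Normality).** *Let $\varepsilon\le c$ and $\varepsilon_*=\varepsilon\log^{3/2}(1/\varepsilon)$. On an event of probability at least $1-C\varepsilon$, the MLE exists, is unique, and the $\check\beta_k$ are well defined. Define the estimators arbitrarily off this event.*

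*(a) For all $L_k\in\mathbb R^{p_k\times q_k}$ with $\sigma^2=\sum_k\operatorname{tr}(L_k^T\Omega_k^\perp L_k\Psi_k)>0$,*
$$
\sup_x\Big|\,\mathbb P\Big(\sum_k\langle L_k,\check\beta_k-\beta_k\rangle\le\sigma x\Big)-\Phi(x)\Big|\le C\varepsilon_* .
$$

*(b) There is a non-random $\theta_*=(\bar\eta_*,B_*,\Omega_*)$ in the ambient space, with $\operatorname{span}B_*\subseteq\operatorname{span}B$, such that for every $\ell$ we have $\ell(\hat\theta-\theta_*)=S_\ell+R_\ell$, where*
$$
d_{\rm TV}\big(S_\ell,\mathcal N(0,\sigma_\ell^2)\big)\le C\varepsilon,\qquad\mathbb P\big(|R_\ell|>C\varepsilon_*[\ell]\big)\le C\varepsilon .
$$
*Moreover, $|\ell(\theta_*-\theta_0)|\le Cp_1\varepsilon\log^2(1/\varepsilon)\,[\ell]$.*

*(c) On the same event, replace the maximizer by any point of the model whose total log-likelihood is within $\gamma\le1/2$ of the maximum. The statistic in (a) changes by at most $C\sigma\sqrt\gamma$. The value $\ell(\hat\theta)$ changes by at most $C[\ell]\sqrt\gamma$, where $[\ell]$ is computed with $\bar x$ in place of $\mu$.*

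*Remark 1.* Fix the dimensions and the parameter, and let the responses be i.i.d. with $\operatorname{Cov}(f_i)$ nonsingular. Then $\varepsilon$ and $[\ell]$ are $O(n^{-1/2})$, so $\theta_*-\theta_0=O(n^{-1}\log^2n)$. Centering the $f_i$ empirically changes the error of the intercept by $O_P(1/n)$, and strong M-estimators have $\gamma=o_P(1)$. For this model, Theorem 1 therefore contains Theorem 5 of Kapla and Bura (2025).

The hypothesis that certain slices along mode $k$, for example EEG channels, do not enter the reduction has the form $L^T\beta_k=0$. Let $\hat\Psi_k$ be the plug-in estimate of $\Psi_k$.

**Corollary 1.** *Let $\varepsilon\to0$ with $q_k$ and $s$ fixed. If $L\in\mathbb R^{p_k\times s}$ has rank $s$ and $L^T\beta_k=0$, then*
$$
\operatorname{tr}\big\{(L^T\hat\Omega_kL)^{-1}L^T\hat\beta_k\hat\Psi_k^{-1}\hat\beta_k^TL\big\}\xrightarrow{d}\chi^2_{sq_k}.
$$

### 5.2 Sharpness

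Let $\Pi(\cdot)$ denote orthogonal projection onto the column span, and consider the loss
$$
\mathsf d^2=\min\Big\{1,\sum_k\big\|\Pi(\Omega_k^{-1/2}\hat\beta_k)-\Pi(\Omega_k^{-1/2}\beta_k)\big\|^2\Big\}.
$$

**Theorem 2 (Consistency Threshold).** *Fix the design and $\lambda_0>0$, and compute $\varepsilon$ from (2) with $\lambda=\lambda_0$. The MLE satisfies $\sup_{\lambda\ge\lambda_0}\mathbb E\,\mathsf d^2\le C\min(1,\varepsilon^2)$. If $q_1<p_1$, every estimator of the spans satisfies*
$$
\sup_{\lambda\ge\lambda_0}\mathbb E\,\mathsf d^2\ge c'\min(1,\varepsilon^2).
$$
*Here $c'>0$ depends only on $r$, $\kappa$ and an upper bound $\varpi$ for $\max_kq_k/q_1$ and $p_1/(p_1-q_1)$.*

The quantity $\varpi$ is bounded whenever the $q_k$ are. In that case the estimated reduction is asymptotically normal in every regime in which some estimator is uniformly consistent. The next result shows that the shift of center in Theorem 1(b) is needed.

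**Theorem 3 (Bias of the Full Parameter).** *If $\varepsilon\to0$ and $p_1^4/N\to\infty$, then $\ell(\hat\theta-\theta_0)/\sigma_\ell\to\infty$ in probability for $\ell(\theta')=m\operatorname{tr}(\Omega^{-1}\Omega')$.*

### 5.3 Linearization

The results above rest on an expansion whose remainder need not be small in norm, but has a small Lipschitz constant.

Let $P_{M'}$ be the orthogonal projection onto the tangent space of $\mathcal M$ at $M'\neq0$, and put $P=P_M$. Let $M_{(k)}=U_k\Lambda_kV_k^T$ be the thin singular value decomposition. The $q_k$ diagonal entries of $\Lambda_k^2$ are the eigenvalues of $K_k\Gamma_k$, so they are at least $\lambda^2$. The reflections $O_k=(2U_kU_k^T-I)^{[k]}$ fix $M$ and preserve $\mathcal M$.

**Theorem 4 (Linearization).** *Let $\tau\ge1$, $\delta=\tau\varepsilon\le c$ and $w=\sqrt{\tau d}$. There is a closed set $\mathcal E$, invariant under the $O_k$, with $\mathbb P(Z\notin\mathcal E)\le Ce^{-\tau}$, on which $\mathcal L$ has a unique minimizer $(\hat H,\hat D)$ and the following hold.*

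*(i) Every $(H,D)$ with $\mathcal L(H,D)\le\min\mathcal L+1$ satisfies*
$$
\|D\|\le Cw,\qquad\|H\|_{\rm op}\le C\delta,\qquad|H|\le C\tau p_1,\qquad\|H_k^\circ U_k\|\le Cw/\sqrt{N_k}.\tag{5}
$$

*(ii) The remainders $R_1(Z)=\hat D-PZ$ and $R_2(Z)=\hat H-I+\rho(Z)$, measured in $\|\cdot\|$ and $|\cdot|$ respectively, are $C\delta$-Lipschitz on $\mathcal E$ and bounded by $C\delta\tau p_1$.*

*(iii) The points in (i) satisfy $|H-\hat H|^2+\|D-\hat D\|^2\le C\{\mathcal L(H,D)-\min\mathcal L\}$.*

## 6 Discussion

For multi-linear normal predictors, classical likelihood inference on the reduction remains valid up to the threshold of consistent estimation. The MLE can be strongly biased in this range, but symmetry keeps the bias of $\hat B$ inside the span of $B$.

We do not extend the theorem of Kapla and Bura for Ising predictors or for constrained factor manifolds, which in general lack this symmetry. Like theirs, our results concern maximizers and near-maximizers of the likelihood, and do not guarantee that a given algorithm finds one. We also do not claim that the rate $\varepsilon_*$ of the normal approximation is optimal.

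## References

Agterberg, J. and Zhang, A. (2024). Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Chen, E., Han, Y. and Li, J. (2024). High-dimensional tensor classification with CP low-rank discriminant structure. arXiv:2409.14397.

Ding, S. and Cook, R. D. (2015). Tensor sliced inverse regression. *J. Multivariate Anal.* 133.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Statist.* 54.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Kapla, D. and Bura, E. (2025). Generalized multi-linear models for sufficient dimension reduction on tensor valued predictors. arXiv:2502.20216.

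Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

Koltchinskii, V. and Xia, D. (2016). Perturbation of linear forms of singular vectors under Gaussian noise. In *High Dimensional Probability VII*.

Li, B., Kim, M. K. and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. *Ann. Statist.* 38.

Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

Pan, Y., Mai, Q. and Zhang, X. (2019). Covariate-adjusted tensor classification in high dimensions. *J. Amer. Statist. Assoc.* 114.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

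Xia, D., Zhang, A. R. and Zhou, Y. (2022). Inference for low-rank tensors—no need to debias. *Ann. Statist.* 50.

## Appendix A Proofs

Let $\tau,\delta,w$ be as in Theorem 4. Since $p_1\le d\le p_1^2$,
$$
w/\lambda+w/\sqrt{N_1}\le\delta,\qquad\tau p_1/\sqrt N\le\delta,\qquad1\le w\le\tau p_1 .
$$
In particular, (1) gives $w\|J\|_{\rm op}\le C\delta|J|$ for $J\in\mathfrak g$.

Call a matrix *thin* if it is a sum of at most $2r+2$ elements of $\mathcal M$. Tangent vectors to $\mathcal M$ are sums of $r$ such elements. Left multiplication by a Kronecker product preserves $\mathcal M$, and conjugation by an invertible one preserves $\mathfrak g$.

### A.1 The noise

Lemmas 1–4 adapt arguments of Franks et al. (2026) and He and Cheng (2026). The moment computation in Lemma 1 follows Pisier (2012).

**Lemma 1.** *With probability at least $1-Ce^{-\tau}$,*
$$
|\langle JZ,J'Z\rangle-\langle J,J'\rangle_*|\le C\frac{\tau p_1}{\sqrt N}|J||J'|\quad\text{for all }J,J'\in\mathfrak g,\tag{6}
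$$
$$
|\langle Z,T\rangle|\le Cw\|T\|\quad\text{for all thin }T.\tag{7}
$$

*Proof.* Write $J=\sum_jJ_j^{[j]}$ with $J_j$ traceless for $j\ge2$, so that the summands are orthogonal, and do the same for $J'$. It suffices to prove (6) for each pair $(j,k)$ of summands. For $j=k$ it follows from the standard Wishart bound $\|Z_{(k)}Z_{(k)}^T/N_k-I\|_{\rm op}\le C\sqrt{(p_k+\tau)/N_k}$.

For $j\ne k$, slice $Z$ into $\nu=N/(p_jp_k)$ standard normal $p_j\times p_k$ matrices $Y_i$. The left side of (6) is at most $\|J_j\|\|J_k'\|$ times
$$
\zeta=\Big\|\sum_i(Y_i\otimes Y_i-\mathbb E\,Y_i\otimes Y_i)\Big\|_{\rm op}.
$$
Let $Y_i'$ be independent copies and $s=\lceil\tau p_1\rceil$. Symmetrization, followed by the rotation $(Y_i\pm Y_i')/\sqrt2$, gives
$$
\mathbb E\zeta^{2s}\le4^s\,\mathbb E\Big\|\sum_iY_i\otimes Y_i'\Big\|_{\rm op}^{2s}\le4^s\sum_{\mathbf i}t_{\mathbf i}^2,\qquad t_{\mathbf i}=\mathbb E\operatorname{tr}(Y_{i_1}Y_{i_2}^T\cdots Y_{i_{2s-1}}Y_{i_{2s}}^T).
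$$
Put $t=\mathbb E\operatorname{tr}(Y_1Y_1^T)^s\le p_1(Cs)^s$. Wick's formula and Hölder's inequality give $0\le t_{\mathbf i}\le t$. Since $\sum_iY_i$ has the law of $\sqrt\nu\,Y_1$, we have $\sum_{\mathbf i}t_{\mathbf i}=\nu^st$. Thus $\mathbb E\zeta^{2s}\le(C\sqrt\nu\,s)^{2s}$. Markov's inequality and $\nu/(N_jN_k)=1/N$ prove (6).

For unit-norm $a_k$, the form $\langle Z,(\bigotimes a_k)F\rangle$ is multi-linear and normal with variance at most $\|G\|_{\rm op}$. Its maximum is at most twice its maximum over a product of $1/(2r)$-nets, which has at most $e^{Cd}$ points. With the required probability it is therefore at most $Cw\|G\|_{\rm op}^{1/2}$.

If $T=A'F$ is thin, orthonormalizing the factors in each mode expands $A'$ in at most $(2r+2)^r$ orthonormal Kronecker products. Now (7) follows from $\|G\|_{\rm op}^{1/2}\|A'\|\le\sqrt\kappa\|T\|$. ∎

Let $\mathcal E_0$ be the set defined by (6) and (7). It is closed and invariant under $O(p_1)\times\dots\times O(p_r)$.

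Call a matrix *regular* if it satisfies (7), and (6) with right side $C\delta|J||J'|$. Two operations preserve regularity, with a larger $C$. The first is subtracting a matrix $D$ with $\|D\|\le Cw$, because $\|JD\|\le C\delta|J|$. The second is multiplying by $g=e^{H/2}$ with $H\in\mathfrak p$ and $\|H\|_{\rm op}\le C\delta$, because $Jg=g(g^{-1}Jg)$ and $|g^{-1}Jg-J|\le C\delta|J|$.

**Lemma 2.** *Let a compact group act orthogonally on $\mathbb R^{p\times m}$ and on a Euclidean space. Let $R$ be an equivariant $l$-Lipschitz map from a closed invariant set $\mathcal E'$ into that space. There is a vector $b$, fixed by the group, such that for all $v$ and $x>0$,*
$$
\mathbb P\big(Z\in\mathcal E',\ |\langle v,R(Z)-b\rangle|>l\|v\|x\big)\le2e^{-x^2/2}.
$$

*Proof.* Extend $R$ by Kirszbraun's theorem and average over the group. This gives an equivariant $l$-Lipschitz extension $\bar R$. Take $b=\mathbb E\bar R(Z)$ and apply Gaussian concentration. ∎

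**Lemma 3.** *Let $Q(H,Y)=\rho(e^{H/2}Y)-\rho(Y)-H$. If $Y,Y'$ are regular and $H,H'\in\mathfrak p$ have operator norm at most $a\le1$, then $|\rho(Y)-\rho(Y')|\le3\|Y-Y'\|$ and*
$$
|Q(H,Y)-Q(H',Y')|\le C(a+\delta)|H-H'|+Ca\|Y-Y'\| .
$$

*Proof.* The first claim follows from $\langle J,\rho(Y)-\rho(Y')\rangle_*=\langle J(Y+Y'),Y-Y'\rangle$.

Let $g=e^{H/2}$ and $\tilde J=g^{-1}Jg$. The derivative of $\langle JgY,gY\rangle$ with respect to $H$ in direction $K\in\mathfrak p$ is $\langle g\tilde JY,g\tilde KY\rangle$, where $\tilde K=\int_0^1e^{-uH/2}Ke^{uH/2}du$. Both $\tilde J$ and $\tilde K$ lie in $\mathfrak g$, within relative distance $Ca$ of $J$ and $K$. By regularity, the derivative differs from $\langle J,K\rangle_*$ by at most $C(a+\delta)|J||K|$. Integrating along the segment from $H$ to $H'$ gives the first term of the bound.

The second term comes from
$$
\langle J,Q(H,Y)-Q(H,Y')\rangle_*=\langle(g^2\tilde J-J)(Y+Y'),Y-Y'\rangle
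$$
and $\|(g^2\tilde J-J)(Y+Y')\|\le Ca|J|$. ∎

**Lemma 4.** *There is a closed set $\mathcal E\subseteq\mathcal E_0$, invariant under the $O_k$, with $\mathbb P(Z\notin\mathcal E)\le Ce^{-\tau}$, on which some $\tilde H\in\mathfrak p$ satisfies $\rho(e^{\tilde H/2}Z)=I$. The pair $(\tilde H,0)$ obeys (5), and $|\tilde H|\ge\frac23|I-\rho(Z)|$.*

*Proof.* Let $\pi$ be the metric projection of $\mathfrak p$ onto the convex set $\{\|H\|_{\rm op}\le a\}$, where $a$ is a small constant. For $Z\in\mathcal E_0$, Lemma 3 shows that $H\mapsto I-\rho(Z)-Q(\pi H,Z)$ is a contraction with constant $1/2$. Its fixed point $\tilde H(Z)$ is $C$-Lipschitz in $Z$ and equivariant under $\prod_kO(p_k)$.

Since $Q(0,Z)=0$, the norm $|\tilde H|$ lies between $2/3$ and $2$ times $|I-\rho(Z)|$. The latter is at most $C\tau p_1$, by (6) with $J'=I$. By (1), the scalar part of $\tilde H$ is at most $C\delta$ in absolute value.

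The map $Z\mapsto\tilde H_k^\circ$ is $C/\sqrt{N_k}$-Lipschitz. The only traceless matrix fixed under conjugation by $O(p_k)$ is zero, so Lemma 2 applies with $b=0$. Union bounds over nets of the spheres in $\mathbb R^{p_k}$ and $\mathbb R^{p_k\times q_k}$ give, outside probability $Ce^{-\tau}$,
$$
\|\tilde H_k^\circ\|_{\rm op}\le C\sqrt{(p_k+\tau)/N_k}\le C\delta,\qquad\|\tilde H_k^\circ U_k\|\le Cw/\sqrt{N_k}.
$$
Let $\mathcal E$ be the subset of $\mathcal E_0$ where these bounds hold for all $k$. There $\pi\tilde H=\tilde H$, and the fixed point equation becomes $\rho(e^{\tilde H/2}Z)=I$. ∎

### A.2 A global bound for the likelihood

A candidate precision might give enormous weight to a few directions in which the candidate mean fits the noise. The next two lemmas show that such a candidate cannot be a near-maximizer. Let $\varphi(x)=\min(x^2,|x|)$.

**Lemma 5.** *There are $c_r,C_r>0$ with the following property. Let $\xi_1,\dots,\xi_r$ be finitely valued random variables such that*
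$$
|\operatorname{Cov}(f(\xi_j),g(\xi_k))|\le c_r\{\mathbb Ef(\xi_j)^2\,\mathbb Eg(\xi_k)^2\}^{1/2}
$$
*for all $j\ne k$ and all functions $f,g$. Put $S=\sum_k\xi_k$. Then there are constants $b_k$ with sum zero such that $\sum_k\mathbb E\varphi(\xi_k-b_k)\le C_r\mathbb E\varphi(S)$.*

*Proof.* Let $\chi_t$ denote clipping to $[-t,t]$. Subtract constants from the $\xi_k$ to obtain variables $\zeta_k$ with $\mathbb E\chi_1(\zeta_k)=0$, and write $S=s_0+\sum_k\zeta_k$. Put $u=\sum_k\mathbb E\varphi(\zeta_k)$ and $h=\mathbb E\varphi(S)$.

Since $\varphi(x_1+\dots+x_j)\le j^2\sum_i\varphi(x_i)$, we have $\varphi(s_0)\le(r+1)^2(h+u)$. It thus suffices to prove $u\le Ch$, after which $s_0$ can be added to $\zeta_1$. We may assume $h\le u$. Set $t=K(1+u)$ with $K\ge8(r+1)^2$, so that $|s_0|\le1+\varphi(s_0)\le t/4$.

We first bound the tail contribution $v=\sum_k\mathbb E|\zeta_k|1\{|\zeta_k|>t\}$. Let $y_k=|\zeta_k|^{1/2}1\{|\zeta_k|>t/(2r)\}$. Then $\mathbb Ey_k^2\le u$ and $\mathbb P(y_k>0)\le2r/K$, so $(\mathbb Ey_k)^2\le2ru/K$. Hence $\mathbb Ey_jy_k\le(2r/K+c_r)u$ for $j\ne k$.

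Suppose $|\zeta_k|>t$. If $|\zeta_j|>|\zeta_k|/(2r)$ for some $j\ne k$, then $|\zeta_k|\le\sqrt{2r}\,y_jy_k$. Otherwise $|S|\ge|\zeta_k|/4\ge1$, and $|\zeta_k|\le4\varphi(S)$. Therefore
$$
v\le4rh+r^2\sqrt{2r}\,(2r/K+c_r)u .\tag{8}
$$

For the bulk, let $S'=s_0+\sum_k\chi_t(\zeta_k)$ and $\omega=\sum_k\chi_1(\zeta_k)$. We have $\mathbb E\chi_t(\zeta_j)^2\le tu$, $\mathbb E\chi_1(\zeta_k)^2\le\min(1,u)$ and $t\min(1,u)\le2Ku$. As the $\chi_1(\zeta_k)$ are centered, separating diagonal and cross terms gives
$$
\mathbb ES'\omega\ge u-v-r^2c_r\sqrt{2K}\,u .
$$
On the other hand, $S'=S$ outside an event of probability at most $v/t$, and always $|S'\omega|\le r(r+1)t$. Since $|\omega|\le r$, we also have $|S\omega|\le r\varphi(S)+\omega^2/(4r)$, while $\mathbb E\omega^2\le ru$. Thus
$$
\mathbb ES'\omega\le rh+u/4+r(r+1)v .
$$
Combine the last two displays with (8). Choosing first $K$ large and then $c_r$ small gives $u\le Ch$. ∎

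**Lemma 6.** *Let $W$ be regular with $\rho(W)=I$, let $H\in\mathfrak p$, and let $D$ be a difference of two elements of $\mathcal M$. If*
$$
f:=\|e^{H/2}(W-D)\|^2-m\operatorname{tr}H-N\le w^2,
$$
*then $|H|+\|D\|\le Cw$.*

*Proof.* For a symmetric Kronecker product $g$, possibly singular, $g^2D$ is thin. By (7),
$$
\|g(W-D)\|^2\ge\|gW\|^2+\tfrac12\|gD\|^2-Cw^2\|g\|_{\rm op}^2 .\tag{9}
$$
Taking $g=e^{H/2}$ directly would give an error exponential in $\|H\|_{\rm op}$. We apply (9) on pieces of the spectrum instead.

Write $H=\sum_kH_k^{[k]}$ with $H_k$ symmetric. Since $\|W\|^2=N$, the formula
$$
\mathbb E\prod_ka_k(\xi_k)=N^{-1}\big\langle\big(\textstyle\bigotimes a_k(H_k)\big)W,W\big\rangle
$$
defines a random vector $\xi$ on the product of the spectra of the $H_k$. Because $\rho(W)=I$, each $\xi_k$ is uniform on the eigenvalues of $H_k$, counted with multiplicity. Also $m\operatorname{tr}H=N\mathbb ES$ for $S=\sum_k\xi_k$.

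Centered functions of $\xi_j$ and $\xi_k$ correspond to traceless matrices on different modes, which are orthogonal in $\mathfrak g$. By regularity their correlation is at most $C\delta$, so Lemma 5 applies. Shifting the $H_k$ by scalars with sum zero leaves $H$ unchanged, and we may assume
$$
u:=\sum_k\mathbb E\varphi(\xi_k)\le C_r\mathbb E\varphi(S).
$$
Put $b=\max_k\|H_k\|_{\rm op}$.

Fix an integer $a\ge1$. Partition $\mathbb R^r$ into the central cube $\mathcal B_0=[-a,a)^r$ and, for each $j\ge0$, at most $(4a)^r$ half-open cubes of side $2^j$ filling $2^{j+1}\mathcal B_0\setminus2^j\mathcal B_0$. The joint spectral projection $\Pi_{\mathcal B}$ of each cube is a Kronecker product. For $\mathcal B\ne\mathcal B_0$, let $t_{\mathcal B}=2\inf_{x\in\mathcal B}(\sum_kx_k)_+$. Since $e^s\ge2s_+$,
$$
e^H\succeq\Pi_{\mathcal B_0}e^H+\sum_{\mathcal B\ne\mathcal B_0}t_{\mathcal B}\Pi_{\mathcal B}.\tag{10}
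$$
Only cubes with $2^ja\le b$ have a non-zero projection. Their weights $t_{\mathcal B}$ sum to at most $C_ab$, by a geometric series.

If $\xi$ lies in an outer cube $\mathcal B$ of side $2^j$, then $2^ja\le\max_k|\xi_k|\le\sum_k\varphi(\xi_k)$. Hence
$$
t_{\mathcal B}-1-S\ge|S|-1-2r2^j\ge\varphi(S)-\frac{2r+1}a\sum_k\varphi(\xi_k).
$$
On the central cube we use $e^S-1-S\ge\varphi(S)/3$. Evaluate (10) at $W-D$, and apply (9) with $g=\Pi_{\mathcal B_0}e^{H/2}$ and with each $g=\Pi_{\mathcal B}$. This gives
$$
f\ge N\Big\{\frac13\mathbb E\varphi(S)-\frac{2r+1}a\,u\Big\}-C_aw^2(1+b).
$$
Choose $a$ large, depending only on $r$. Then $f\le w^2$ implies $Nu\le Cw^2(1+b)$.

But $Nu=\sum_kN_k\operatorname{tr}\varphi(H_k)\ge N_1\varphi(b)$, so $\varphi(b)\le C\delta^2(1+b)$. For small $\delta$ this forces $b\le1$. Consequently $|H|^2\le r\sum_kN_k\|H_k\|^2=rNu\le Cw^2$.

Finally, (9) with $g=e^{H/2}$, together with $e^H\succeq I+H$, gives $f\ge c\|D\|^2-Cw^2$. Thus $\|D\|\le Cw$. ∎

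### A.3 Proof of Theorem 4

We need the following bounds on the curvature of $\mathcal M$.

**Lemma 7.** *If $M_1,M_2\in\mathcal M$ have norm at least $\lambda/4$, then*
$$
\|P_{M_1}-P_{M_2}\|_{\rm op}\le C\|M_1-M_2\|/\lambda,\qquad\|(I-P_{M_1})(M_2-M_1)\|\le C\|M_1-M_2\|^2/\lambda .
$$

*Proof.* Write $M_i=A_iF$, and identify Kronecker products isometrically with rank-one tensors in $\bigotimes_k\mathbb R^{p_kq_k}$. Let $\Pi_k$ project mode $k$ onto the $k$th factor of $A_1$. The sine of the angle between the $k$th factors of $A_1$ and $A_2$ is $\|(I-\Pi_k)A_2\|/\|A_2\|$, which is at most $s=\|A_2-A_1\|/\|A_2\|$.

The tangent projection at $A_1$ is $\sum_k\prod_{j\ne k}\Pi_j-(r-1)\prod_j\Pi_j$. The two tangent projections therefore differ by at most $Cs$. The normal component of $A_2$ consists of terms with at least two factors $I-\Pi_k$, so its norm is at most $Cs^2\|A_2\|$.

The map $A'\mapsto A'F$ has condition number at most $\sqrt\kappa$. It changes relative distances, and gaps between subspaces of equal dimension, by at most this factor. ∎

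*Proof of Theorem 4.* Take $\mathcal E$ and $\tilde H$ from Lemma 4.

**Existence and (i).** Put $g=e^{\tilde H/2}$ and $W=gZ$. Every candidate can be written as $e^H=ge^{H'}g$ with $H'\in\mathfrak p$, and then
$$
\mathcal L(H,D)-\mathcal L(\tilde H,0)=\|e^{H'/2}(W-gD)\|^2-m\operatorname{tr}H'-N .
$$
If this is at most $1$, Lemma 6 gives $|H'|+\|D\|\le Cw$, and so $\|H'\|_{\rm op}\le C\delta$. The matrix exponential and logarithm are Lipschitz in Frobenius norm on operator-norm neighborhoods of $0$ and $I$. Hence $|H-\tilde H|\le Cw$. Now (1) and Lemma 4 give (5). This sublevel set is compact, so a minimizer exists and (i) follows.

**Uniqueness and (ii).** A minimizer $(H,D)$ with residual $Y=Z-D$ satisfies the score equations
$$
\rho(e^{H/2}Y)=I,\qquad P_{M+D}\,e^HY=0 .\tag{11}
$$
Take minimizers $(H,D)$ and $(H',D')$ for $Z,Z'\in\mathcal E$. Both residuals are regular. Let $\Delta$ denote primed minus unprimed quantities, and put $s=\|\Delta Z\|+|\Delta H|+\|\Delta D\|$. With $P_1=P_{M+D}$ and $P_2=P_{M+D'}$, the second equation gives
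$$
0=(P_2-P_1)e^{H'}Y'+P_1(e^{H'}-e^H)Y'+P_1e^H(\Delta Z-\Delta D).
$$
For any $v$, the matrices $e^{H'}(P_2-P_1)v$ and $(e^{H'}-e^H)P_1v$ are thin. By (7) and Lemma 7, the first two terms have norms at most $Cw\|\Delta D\|/\lambda$ and $Cw\|\Delta H\|_{\rm op}$. Both are at most $C\delta s$. By (5) and Lemma 7, the third term is within $C\delta s$ of $P\Delta Z-\Delta D$. Thus $\|\Delta R_1\|\le C\delta s$.

The first equation in (11) gives
$$
R_2=-Q(H,Y)+\rho(Z)-\rho(Y),\qquad\langle J,\rho(Z)-\rho(Y)\rangle_*=2\langle Z,JD\rangle-\langle JD,D\rangle .\tag{12}
$$
The increment of the last expression is
$$
2\langle\Delta Z,JD\rangle+2\langle Z',J\Delta D\rangle-\langle J(D+D'),\Delta D\rangle .
$$
As $J\Delta D$ is thin, its absolute value is at most $Cw\|J\|_{\rm op}s\le C\delta|J|s$. Together with Lemma 3, this gives $|\Delta R_2|\le C\delta s$.

Since $P$ and $\rho$ are Lipschitz, we obtain $s\le C\|\Delta Z\|+C\delta s$, and hence $s\le C\|\Delta Z\|$. Taking $Z'=Z$ proves uniqueness, and the Lipschitz bounds follow.

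For the sizes of the remainders, (12) and $Q(0,Y)=0$ give $|R_2|\le C\delta(|H|+w)$. By (11),
$$
R_1=(I-P_1)D+(P_1-P)Z+P_1(e^H-I)Y .
$$
Each term has norm at most $C\delta w$, by Lemma 7 and (7). This proves (ii).

**Part (iii).** Now put $g=e^{\hat H/2}$ and $W=g(Z-\hat D)$. This matrix is regular. By (11), it satisfies $\rho(W)=I$ and is orthogonal to the tangent space at $g(M+\hat D)$. For a point in (i), write $e^H=ge^{H'}g$ and $D'=g(D-\hat D)$. Then $\|H'\|_{\rm op}\le C\delta$, and $\mathcal L(H,D)-\min\mathcal L$ equals
$$
\langle(e^{H'}-I-H')W,W\rangle+\|e^{H'/2}D'\|^2-2\langle W,(e^{H'}-I)D'\rangle-2\langle W,D'\rangle .
$$
The first two terms sum to at least $|H'|^2/4+\|D'\|^2/2$. By (7), the third is at most $C\delta|H'|\|D'\|$ in absolute value. Only the normal component of $D'$, which is thin, contributes to the fourth. Lemma 7 bounds that term by $C\delta\|D'\|^2$. Since $|H-\hat H|\le C|H'|$, (iii) follows. ∎

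### A.4 Proofs of the main results

*Proof of Theorem 1.* Apply Theorem 4 with $\tau=\log(1/\varepsilon)$, so that $\delta\sqrt\tau=\varepsilon_*$. By uniqueness, replacing $Z$ by $O_kZ$ replaces $(\hat H,\hat D)$ by $(O_k\hat HO_k,O_k\hat D)$.

**The leading terms.** These will have the form
$$
S=\langle v,Z\rangle+m\operatorname{tr}J_0-\langle J_0Z,Z\rangle,\qquad J_0\in\mathfrak p,\qquad s^2:=\operatorname{Var}S=\|v\|^2+2|J_0|^2 .\tag{13}
$$
We use the second-order Poincaré inequality (Chatterjee 2009, Theorem 2.2). For a $C^2$ function $S$ of a standard normal vector with mean zero, variance $s^2>0$ and finite fourth moment, it states that
$$
d_{\rm TV}\big(S,\mathcal N(0,s^2)\big)\le2\sqrt5\,s^{-2}\big(\mathbb E\|\nabla S\|^4\;\mathbb E\|\nabla^2S\|_{\rm op}^4\big)^{1/4}.
$$
In (13), $\mathbb E\|\nabla S\|^4\le Cs^4$ and $\|\nabla^2S\|_{\rm op}=2\|J_0\|_{\rm op}\le Cs/\sqrt{N_1}$. The distance is therefore at most $C\varepsilon$.

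**Part (a).** Fix $k$ and drop it from $U_k,\Lambda_k,V_k,H_k^\circ$. Let $U_\perp$ complete $U$ to an orthogonal matrix. For $(H,D)$ satisfying (5), define
$$
\psi=(\Lambda^{-2}+I/N_k)^{1/2},\quad E=D_{(k)}V\Lambda^{-1},\quad\Xi=e^{H^\circ}(U+E)-U,\quad T=U_\perp^T\Xi(I+U^T\Xi)^{-1}.
$$
We have $\|E\|\le C\delta$ and $\|H^\circ\|_{\rm op}\le2\|H\|_{\rm op}\le C\delta$, so the inverse exists.

At the MLE, $U+E=(M+\hat D)_{(k)}V\Lambda^{-1}$ is a basis of $\operatorname{span}\hat\alpha_k$. Hence $U+\Xi$ is a basis of $\operatorname{span}\hat\beta_k$. Write $\alpha_k=UR$. Then $\Gamma_k=R^TR$ and $\Lambda^2=RK_kR^T$, so
$$
\check\beta_k-\beta_k=U_\perp TR,\qquad R^T\psi^2R=\Psi_k .\tag{14}
$$

Expand
$$
\Xi\psi^{-1}=(E+H^\circ U)\psi^{-1}+(e^{H^\circ}-I-H^\circ)U\psi^{-1}+(e^{H^\circ}-I)E\psi^{-1}.
$$
We have $\|\Lambda^{-1}\psi^{-1}\|_{\rm op}\le1$ and $\|\psi^{-1}\|_{\rm op}\le\sqrt{N_k}$, and $H\mapsto H^\circ$ is $N_k^{-1/2}$-Lipschitz. So the first term is a linear map of $(H,D)$ of norm at most $2$. The second is $C\delta$-Lipschitz, and the third has Lipschitz constant at most $C(\delta+w/\sqrt{N_k})\le C\delta$.

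The first and last bounds in (5) give $\|\Xi\psi^{-1}\|\le Cw$. Since $\|\psi\|_{\rm op}\le\delta/w$, both $\Xi$ and $T$ have norm at most $C\delta$ and are $C\delta/w$-Lipschitz. It follows that
$$
T\psi^{-1}-U_\perp^T\Xi\psi^{-1}=-TU^T\Xi\psi^{-1}
$$
is $C\delta$-Lipschitz as well.

Now substitute Theorem 4(ii). Matrices with $k$-mode unfolding $U_\perp YV^T$ are tangent to $\mathcal M$ at $M$, so $U_\perp^T(PZ)_{(k)}V=U_\perp^TZ_{(k)}V$. Also, $\rho(Z)_k^\circ$ is the traceless part of $Z_{(k)}Z_{(k)}^T/N_k$. At the MLE, both $T\psi^{-1}$ and $U_\perp^T\Xi\psi^{-1}$ therefore equal
$$
S_k=U_\perp^T\big(Z_{(k)}V\Lambda^{-1}-Z_{(k)}Z_{(k)}^TU/N_k\big)\psi^{-1}\tag{15}
$$
plus a $C\delta$-Lipschitz remainder on $\mathcal E$. Each remainder changes sign under $Z\mapsto O_kZ$, so its center in Lemma 2 is zero. Its inner product with any fixed matrix $Y_k$ is thus at most $C\varepsilon_*\|Y_k\|$ in absolute value, outside probability $C\varepsilon$.

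The variable $\langle Y_k,S_k\rangle$ has the form (13), with variance
$$
\|Y_k\psi^{-1}\Lambda^{-1}\|^2+\|Y_k\psi^{-1}\|^2/N_k=\|Y_k\|^2 .
$$
For different $k$ the vectors $v$ are orthogonal, since only the $k$th has its mode-$k$ fibers orthogonal to $U_k$. The matrices $J_0$ are orthogonal too, since they are traceless and act on different modes. So the variances add.

Take $Y_k=U_\perp^TL_kR^T\psi$. By (14), $\langle Y_k,T\psi^{-1}\rangle=\langle L_k,\check\beta_k-\beta_k\rangle$ and $\sum_k\|Y_k\|^2=\sigma^2$. Since $\Phi$ is Lipschitz, (a) follows.

**Part (b).** Let $H_Z=I-\rho(Z)$ and $\omega=1+\|M\|/\sqrt{N_1}$. On the set (5), the maps
$$
\sqrt m\,(e^H-I-H)\qquad\text{and}\qquad\omega^{-1}\{(e^H-I-H)M+(e^H-I)D\}
$$
vanish at the origin and are $C\delta$-Lipschitz. For the second map this uses (1). By Theorem 4,
$$
R_\Omega=\sqrt m\,(\hat\Omega-I-H_Z),\qquad R_B=\omega^{-1}(\hat BF-M-PZ-H_ZM)
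$$
are therefore $C\delta$-Lipschitz on $\mathcal E$ and bounded by $C\delta\tau p_1$. They take values in the symmetric matrices and in $\mathbb R^{p\times q}F$, respectively.

Let $b_\Omega,b_B$ be their centers from Lemma 2 for the group generated by the $O_k$. Define
$$
\Omega_*=I+b_\Omega/\sqrt m,\qquad B_*F=M+\omega b_B,\qquad\bar\eta_*=\Omega_*\mu .
$$
Every $O_k$ fixes $B_*$, so its columns lie in $\bigotimes\operatorname{span}U_k=\operatorname{span}B$.

Apply Lemma 2 with $x=2$ and $v$ equal to the center. Since $\mathbb P(Z\in\mathcal E)>2e^{-2}$, each center has norm at most $C\delta\tau p_1=Cp_1\varepsilon\log^2(1/\varepsilon)$. This proves the bound on $\ell(\theta_*-\theta_0)$.

With $\bar e=\bar x-\mu$, put
$$
S_\ell=\ell\big(\bar e+H_Z\mu,\ (PZ)F^TG^{-1}+H_ZA,\ H_Z\big).
$$
The variables $\bar e$, $PZ$ and $H_Z$ are uncorrelated. Their covariances are $I/n$, $P$ and twice the identity of $\mathfrak p$, which together invert the form (4). Hence $\operatorname{Var}S_\ell=\sigma_\ell^2$. As $S_\ell$ is a variable of the form (13) plus an independent normal variable, it satisfies the total variation bound.

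The remainder is
$$
R_\ell=\frac{\langle a\mu^T+J,R_\Omega-b_\Omega\rangle}{\sqrt m}+\omega\langle LG^{-1}F,R_B-b_B\rangle+\langle(\hat\Omega-I)a,\bar e\rangle .
$$
Lemma 2 controls the first two terms, since $\|LG^{-1}F\|=\|LG^{-1/2}\|$. Given $Z\in\mathcal E$, the third is centered normal with standard deviation at most $C\delta\|a\|/\sqrt n$. This proves (b).

**Part (c).** By (3) and Theorem 4, a near-maximizer satisfies (5) and
$$
|H-\hat H|+\|D-\hat D\|+\sqrt n\,\|\mu'-\bar x\|\le C\sqrt\gamma .
$$
We have shown that $T\psi^{-1}$, $\sqrt m\,e^H$ and $\omega^{-1}e^H(M+D)$ are $C$-Lipschitz on the set (5). For the intercept, use $e^H\mu'-e^{\hat H}\bar x=e^H(\mu'-\bar x)+(e^H-e^{\hat H})\bar x$. The claim follows. ∎

*Proof of Corollary 1.* Write $(M+\hat D)_{(k)}=\hat\alpha_kW$. Then $\hat K_k=W(I_m\otimes\bigotimes_{j\ne k}\hat\Omega_j)W^T$. The statistic is unchanged by rescaling the Kronecker factors and by changing the bases $\hat\alpha_k$ and $L$. We may thus take $\hat\Omega_k=e^{\hat H_k^\circ}$, $\hat\alpha_k=U+E$ and $L^TL=I$, where $L^TU=0$.

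With these choices $WV=\Lambda$ and $\|W(I-VV^T)\|\le Cw\le C\delta\lambda$. So $\hat K_k$, $\hat\Gamma_k$ and $L^T\hat\Omega_kL$ lie within factors $1\pm C\delta$ of $\Lambda^2$, $I$ and $I$ in the positive definite order. The statistic is therefore $(1+O(\delta))\|L^T\Xi\psi^{-1}\|^2$. By (15) and the Cramér–Wold device, $L^T\Xi\psi^{-1}$ converges in law to a standard normal $s\times q_k$ matrix. ∎

*Proof of Theorem 2.* The bound $\|\Xi\|\le C\delta$ above holds for every $\tau$ allowed in Theorem 4. Hence $\mathbb P(\mathsf d>C\tau\varepsilon)\le Ce^{-\tau}$ for $1\le\tau\le c/\varepsilon$. For larger $\tau$ this is trivial, because $\mathsf d\le1$. Integration gives the upper bound.

For the lower bound, start from $\mu=0$, $\Omega=I$, $\alpha_1=bU$, and $\alpha_k$ with orthonormal columns for $k\ge2$. Here $U^TU=I$, and $b$ is chosen so that $\lambda=\lambda_0$. The eigenvalues of $K_k\Gamma_k$ lie between $b^2(q/q_k)\lambda_{\min}(G)$ and $\kappa$ times this value. Thus $\|M_{(1)}\|_{\rm op}^2\le\kappa\varpi\lambda_0^2$.

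Let $d_1=q_1(p_1-q_1)\ge d/\varpi^2$ and $a^2d_1\le1/4$. For $T\in\{\pm a\}^{(p_1-q_1)\times q_1}$, put $g_T=I+U_\perp TU^T$. Call two values of $T$ neighbors if they differ in one entry. We use two families.

1. Replace $\alpha_1$ by $g_T\alpha_1$. This increases $\Gamma_1$, so $\lambda\ge\lambda_0$. Neighbors have Kullback–Leibler divergence at most $2a^2\kappa\varpi\lambda_0^2$.
2. Keep $\alpha_1$ and set $\Omega_1=g_Tg_T^T$. Since $g_T^TU=U$, the value of $\lambda$ is unchanged. Since $\det g_T=1$ and $g_T^{-1}g_{T'}=g_{T'-T}$, neighbors have divergence $2a^2np/p_1\le4a^2N_1$.

In both families $\operatorname{span}\beta_1=\operatorname{span}(g_TU)$, and the projections onto two such spans differ by at least $c\|T-T'\|$. The matrices $g_T$ and $\Omega_1$ have bounded condition numbers. Rounding an estimate to the nearest of these spans therefore gives $\hat T$ with $\|\hat T-T\|\le C\,\mathsf d$.

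Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that if neighbors have divergence at most $1/2$, then for some $T$ the expected number of wrong signs in $\hat T$ is at least $d_1/4$. The maximal risk is thus at least $ca^2d_1$. Take $a^2=c'\min(1/d_1,1/\lambda_0^2)$ in the first family and $a^2=c'\min(1/d_1,1/N_1)$ in the second. The larger of the two bounds proves the claim. ∎

*Proof of Theorem 3.* Here $\sigma_\ell^2=2N$ and $p_1\to\infty$. Work on $\mathcal E$ with $\tau=\log(1/\varepsilon)$. By the score equations,
$$
N-m\operatorname{tr}\hat H=\min\mathcal L\le\mathcal L(\tilde H,0)=N-m\operatorname{tr}\tilde H .
$$
With $W=e^{\tilde H/2}Z$, regularity gives $\|Z\|^2=\langle e^{-\tilde H}W,W\rangle\ge N-m\operatorname{tr}\tilde H+|\tilde H|^2/4$. Using Lemma 4, we obtain
$$
\ell(\hat\theta-\theta_0)\ge m\operatorname{tr}\hat H\ge N-\|Z\|^2+|I-\rho(Z)|^2/9 .
$$
The term $N-\|Z\|^2$ is $O_P(\sqrt N)$. By (1),
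$$
|I-\rho(Z)|^2\ge\sum_{i\ne j}(Z_{(1)}Z_{(1)}^T)_{ij}^2/N_1 .
$$
The summands have mean one and bounded variance, and they are independent for disjoint index pairs. By Chebyshev's inequality, the sum exceeds $p_1^2/2$ with probability tending to one. Hence $\ell(\hat\theta-\theta_0)/\sigma_\ell\ge cp_1^2/\sqrt N-O_P(1)$, which diverges. ∎
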